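# Polylogarithmic Conditioning: Understanding Full-Matrix AdaGrad via Bifurcation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix AdaGrad is often described as a substitute for Newton's method, but its known guarantees are polynomial in the condition number $\kappa$, even for quadratics. We show that the true dependence is polylogarithmic once the step size decays mildly. On any convex quadratic in dimension $d$, over a bounded domain containing a ball around the minimizer, all but $\tilde O(d\sqrt T)$ of the first $T$ iterates are $\varepsilon$-optimal. In particular, relative distance $\xi$ to the minimizer is reached in $O(d^2\log^4(d\kappa/\xi))$ iterations. We prove a lower bound that matches up to logarithms, show that the guarantee fails for a constant step size, and show that diagonal AdaGrad needs $\Omega(\kappa^{2/3})$ iterations already for $d=2$. The proof adapts the bifurcation analysis of Song and Yun (2023), with the preconditioner as a monotone matrix-valued control parameter.

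## 1 Introduction

Adaptive optimizers are commonly motivated as preconditioners that protect training from ill-conditioning. Full-matrix AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) is the reference method, and its diagonal and Kronecker-factored variants are usually presented as cheap approximations of it.

Theory has not supported this picture. Cutkosky (2020) points out that the standard regret bound of full-matrix AdaGrad shows no gain over a scalar step size. S. Xie et al. (2025) find that its best known bounds are worse than those of its cheaper variants. Das et al. (2024) ask how far an adaptive method can improve the condition-number dependence of gradient descent. Their analysis of Adam on quadratics gives a gain for diagonal and nearly diagonal Hessians. This leaves a basic question open:

> *Does full-matrix AdaGrad overcome ill-conditioning for an arbitrary Hessian, and at what cost in the dimension?*

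We answer it for quadratics, using an idea developed for a different purpose. Song and Yun (2023) study gradient descent on neural networks through a residual $p$ and a variable $q$, which equals $2/(\text{step size}\times\text{sharpness})$ at a minimum. They treat $q$ as a slowly increasing control parameter for a map that has a period-doubling bifurcation at $q=1$.

**Motivating observations.** Run AdaGrad on $f(x)=hx^2/2$, so that $A_t^2=A_{t-1}^2+h^2x_t^2$ and $x_{t+1}=x_t-\eta hx_t/A_t$. With $p=hx_t/A_{t-1}$ and $q=2A_{t-1}/(\eta h)$,

$$\frac{hx_{t+1}}{A_{t-1}}=p-\frac2q\,\frac{p}{\sqrt{1+p^2}} .$$

This is exactly the map that Song and Yun associate with the square-root loss. Three features stand out.

- The control parameter only increases, so it crosses $q=1$ at most once.
- The curvature cancels. If $|x_t|\le D$ and $A_0\le hD$, then $q=O(\sqrt t\,D/\eta)$ for every $h$.
- The only other source of slow convergence is $q\approx1$, where the iterate flips sign without shrinking. A decaying step size pushes $q$ past this point.

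In higher dimensions the preconditioner does not commute with the Hessian, so the dynamics does not split into scalar problems. We show that all three features survive.

### 1.1 Our contributions

- In Section 2, we give a matrix version of the reparameterization. We also give a quadratic form that decreases on both sides of the bifurcation, even under projection.
- In Section 3, we show that with step-size decay the worst-case number of iterates that are not $\varepsilon$-optimal is $\tilde\Theta(\min\{T,d\sqrt T\})$ for polynomially small $\varepsilon$. The iteration complexity is therefore $\tilde\Theta(d^2)$. The condition number and the accuracy enter only through logarithms.
- In Section 4, we prove an exponential separation from diagonal and scalar AdaGrad, and extend the upper bound to one-sided Shampoo.

### 1.2 Related works

For a quadratic with Hessian $H$ on a domain of radius $R$, the analysis of S. Xie et al. (2025) bounds the error of full-matrix AdaGrad by $O(R^2\operatorname{tr}H/T)$. Related polynomial rates, including accelerated ones with momentum, are due to An et al. (2025) and Kovalev (2025). Linear rates for the scalar variant AdaGrad-Norm are polynomial in $\kappa$ (Y. Xie et al., 2020; Wu et al., 2021). Das et al. (2024) replace $\kappa$ by $\min\{d,\kappa\}$ for a variant of Adam when $H$ is diagonal. Ma et al. (2026) obtain condition-number-free rates for Muon on matrix problems whose dynamics decouples into scalar sequences. To our knowledge, no bound polylogarithmic in $\kappa$ was known for AdaGrad with a general Hessian. Conjugate gradients solves these problems in $d$ steps, so our aim is to explain AdaGrad and not to propose a faster solver.

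Cohen et al. (2022) observe that adaptive methods operate at a preconditioned edge of stability. Cohen et al. (2025) argue heuristically that oscillation lets such methods adapt to curvature. Litman (2026) describes period-two orbits of gradient descent variationally.

Besides the idea of Song and Yun, we use three classical tools: the log-determinant potential (Hazan et al., 2007), indefinite Lyapunov forms for exponential dichotomies (Coppel, 1978), and the Daleckii–Krein formula (see Higham, 2008). Our lower bound uses the delay effect familiar from slow sweeps through a period doubling (Baesens, 1991).

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|z\|_P^2=z^\top Pz$, and $B(x,r)$ for a closed ball. The constant $C$ and the constants in $O(\cdot)$ are absolute. A tilde hides logarithmic factors.

### 2.1 Problem settings

We minimize

$$f(x)=\tfrac12(x-x^*)^\top H(x-x^*),\qquad \mu I\preceq H\preceq LI,\quad \mu\ge0 .$$

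This includes every least-squares problem, up to an additive constant. When $\mu>0$ we put $\kappa=L/\mu$.

**Assumption 2.1.** The domain $\mathcal X\subset\mathbb R^d$ is closed and convex, and $B(x^*,\rho)\subseteq\mathcal X\subseteq B(x^*,D)$ with $\rho>0$.

Given $x_1\in\mathcal X$, a damping $\delta>0$ and step sizes $\eta_t>0$, full-matrix AdaGrad sets $g_t=\nabla f(x_t)$ and

$$A_t=\Big(\delta^2I+\sum_{j\le t}g_jg_j^\top\Big)^{1/2},\qquad P_t=\frac{A_t}{\eta_t},\qquad x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{g_t^\top x+\tfrac12\|x-x_t\|_{P_t}^2\Big\}.\tag{1}$$

For constant $\eta_t$, this is the algorithm analyzed by S. Xie et al. (2025). It is translation invariant, so we take $x^*=0$ in the analysis unless stated otherwise.

### 2.2 Canonical reparameterization

**Definition 2.2.** For $P\succ0$, choose a basis $v_1,\dots,v_d$ that is orthonormal for $\|\cdot\|_P$ and satisfies $Hv_i=k_iPv_i$, with $k_1\ge\dots\ge k_d\ge0$. The canonical coordinates of $(x,P)$ are given by

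$$x=\sum_ip_iv_i,\qquad q_i=2/k_i\in(0,\infty].$$

In these coordinates $f(x)=\frac12\sum_ik_ip_i^2$. An unprojected step with $P$ frozen is $p_i\mapsto(1-2/q_i)p_i$, so mode $i$ changes stability at $q_i=1$, that is, at $k_i=2$.

Write $k_i(t)$ for the eigenvalues associated with $P_t$. The matrix square root is operator monotone, so $A_{t+1}\succeq A_t$. The Courant–Fischer theorem then gives

$$k_i(t+1)\le\frac{\eta_{t+1}}{\eta_t}\,k_i(t).\tag{2}$$

Thus every $q_i$ is nondecreasing when the step size is nonincreasing, however the basis rotates.

### 2.3 Bifurcation analysis

Some modes may be unstable at any given time, so $f$ need not decrease. We use two other quadratic forms:

$$V_P(x)=x^\top(2P-H)x=\sum_i(2-k_i)p_i^2,\qquad N_P(x)=\sum_i|2-k_i|\,p_i^2 .$$

Stable and unstable modes enter $V_P$ with opposite signs, and $|V_P|\le N_P$.

**Lemma 2.3 (frozen step).** Let $x\in\mathcal X$ and $P\succ0$ satisfy $|P^{-1}Hx|\le\rho$. Let $x'$ be the result of the projected step in (1) from $x$ with preconditioner $P$. Then there is a number $W\ge0$ such that

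$$V_P(x')\le V_P(x)-W,\qquad N_P(x')\le N_P(x)+2W,\qquad W\ge\sum_i\frac{2k_i}{2+k_i}(2-k_i)^2p_i^2 .$$

*Proof.* Put $u=P^{-1}Hx$ and $\nu=P(x-u-x')$. Optimality of $x'$ means that $\nu^\top(x'-y)\ge0$ for all $y\in\mathcal X$. Both $0$ and $-u$ lie in $\mathcal X$. These two choices of $y$ give $\nu^\top x'\ge0$ and $\nu^\top x\ge\nu^\top P^{-1}\nu$.

Let $n_i=\nu^\top v_i$, let $p_i'$ be the coordinates of $x'$, and let $\sigma_i=p_i+p_i'$. Then $p_i'=(1-k_i)p_i-n_i$. Since $P^{-1}=\sum_iv_iv_i^\top$, we obtain

$$(2-k_i)p_i=\sigma_i+n_i,\qquad \sum_i\sigma_in_i=\nu^\top(x+x')\ge\sum_in_i^2 .$$

The first identity implies

$$(2-k_i)(p_i'^2-p_i^2)=(2-k_i)\sigma_i(\sigma_i-2p_i)=-k_i\sigma_i^2-2\sigma_in_i .\tag{3}$$

Set $W=\sum_i(k_i\sigma_i^2+2n_i^2)$. Summing (3) proves the first claim.

Next, $N_P-V_P=2\sum_{k_i>2}(k_i-2)p_i^2$. By (3), this quantity changes by

$$2\sum_{k_i>2}(k_i\sigma_i^2+2\sigma_in_i)\le2\sum_{k_i>2}\big(\tfrac32k_i\sigma_i^2+n_i^2\big)\le3W .$$

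Adding the first claim proves the second. The third follows from the Cauchy–Schwarz inequality $k_i(\sigma_i+n_i)^2\le(1+k_i/2)(k_i\sigma_i^2+2n_i^2)$. ∎

Without projection, $W=(x+x')^\top H(x+x')$. It measures how far the step is from the period-two motion $x'=-x$.

## 3 Conditioning of Full-Matrix AdaGrad: A Theoretical Study

Fix a horizon $T\ge2$, an accuracy $\varepsilon>0$ and an integer interval $\mathcal I\subseteq\{1,\dots,T\}$. A *step* is an index $t$ with $t,t+1\in\mathcal I$. Proofs for this section are in Appendix A.

**Assumption 3.1.** On $\mathcal I$, the step sizes are nonincreasing and lie in $[\eta/4,\eta]$. The damping satisfies

$$\delta\le\max\Big\{\mu D,\ \frac{\varepsilon\eta}{1200D^2\sqrt T}\Big\}.$$

The step sizes before $\mathcal I$ are arbitrary. Our bounds involve

$$\Gamma=\Big(1+\frac D\eta\Big)\Big(1+\frac{\eta^2}{\rho^2}\Big),\qquad \ell=\log\Big(T+\frac{LD}{\delta}+\frac{LD^2}{\varepsilon}+\frac D\eta\Big).$$

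When $\eta$, $\rho$ and $D$ are comparable, $\Gamma$ is a constant. Choosing $\delta$ much smaller than necessary costs only a logarithm.

### 3.1 Away from the bifurcation

Put $\gamma=T^{-1/2}$. A step $t$ is an *edge step* if $[k_i(t+1),k_i(t)]$ meets $(2-\gamma,2+\gamma)$ for some $i$. Let $\mathcal E$ be the number of edge steps.

**Theorem 3.2.** Under Assumptions 2.1 and 3.1, for every $x_1\in\mathcal X$,

$$\#\{t\in\mathcal I:f(x_t)>\varepsilon\}\le\mathcal E+C\,\Gamma\,d\sqrt T\,\ell^2 .$$

Theorem 3.2 also applies to a constant step size. It says that AdaGrad can be slow for a long time only if some eigenvalue of the preconditioned Hessian stays at the edge of stability.

### 3.2 Passage through the bifurcation

**Theorem 3.3 (main result).** In the setting of Theorem 3.2, suppose that $\eta_{t+1}\le e^{-\beta/T}\eta_t$ at every step, for some $\beta\in(0,1]$. Then

$$\#\{t\in\mathcal I:f(x_t)>\varepsilon\}\le C\,d\sqrt T\,\big(\beta^{-1}+\Gamma\ell^2\big).$$

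The hypothesis asks only for steady decay by a constant factor. Linear and cosine decay to zero satisfy it on the middle third of training.

**Corollary 3.4.** Let $\mathcal X=B(0,R)$ and $|x^*|\le R/2$. Take $\eta_t=Re^{-t/T}$ and $\delta=\varepsilon/(3000R\sqrt T)$. If

$$T\ge C\,d^2\log^4\big(2d+LR^2/\varepsilon\big),$$

then at least half of $x_1,\dots,x_T$ satisfy $f(x_t)\le\varepsilon$. If $\mu>0$ and $0<\xi\le1/2$, the choice $\varepsilon=\mu\xi^2R^2/2$ gives $|x_t-x^*|\le\xi R$ for these iterates, with $T=O(d^2\log^4(d\kappa/\xi))$.

The tuning in the first statement uses no information about $H$, and $H$ may be singular. The iterate with the smallest objective value is $\varepsilon$-optimal. By comparison, the $O(R^2\operatorname{tr}H/T)$ bound certifies this accuracy only after $R^2\operatorname{tr}H/\varepsilon$ iterations.

Two variants follow directly from Theorem 3.3.

- *No horizon.* On the same domain, take $\eta_t=Rt^{-a}$ with $0<a<1/2$, and $\delta\le\mu R$. On $\mathcal I=[T/2,T]$ we have $\beta=a$ and $\Gamma=O(T^a)$. So all but $O(a^{-1}dT^{1/2+a}\ell^2)$ iterates in $\mathcal I$ are $\varepsilon$-optimal. Arbitrarily weak polynomial decay is therefore enough.
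- *No projection.* An unprojected run coincides up to time $T$ with the projected run on $B(x^*,D)$, where $D=\max_{t\le T}|x_t-x^*|$. The theorem holds with this $D$ and $\rho=D$. The same quantity appears in the usual regret bounds.

### 3.3 Delay at the bifurcation

The next result shows that the time spent near the bifurcation is a real cost.

**Theorem 3.5 (lower bound).** Let $\mathcal X=B(0,1)$, $x^*=0$ and $\delta=1$. Let $1\ge\eta_1\ge\dots\ge\eta_T\ge1/4$ be any schedule. Let $J_1,\dots,J_d\subseteq\{1,\dots,T\}$ be intervals with

$$|J_j|\,\log\frac{\eta_{\min J_j}}{\eta_{\max J_j}}\le3 .$$

Then there exist $H$ with $2I\preceq H\preceq8I$ and $x_1\in\mathcal X$ such that

$$f(x_t)>\frac{10^{-11}}{dT^3}\qquad\text{for all }t\in J_1\cup\dots\cup J_d .$$

For every schedule, the intervals can be chosen to cover at least $\min\{T,d\sqrt T/3\}$ times.

These instances satisfy Assumptions 2.1 and 3.1, with $\Gamma=4$. There are three consequences.

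- The count $d\sqrt T$ in Theorem 3.3 is optimal up to a factor $\log^2(dT)$. If $T\le d^2/9$, every iterate can fail, so the exponent of $d$ in the iteration complexity is also optimal under these assumptions.
- For a constant step size we may take $d=1$ and $J_1=\{1,\dots,T\}$. The best error is then only polynomially small, so the decay hypothesis cannot be removed.
- The choice $J_1=\{T\}$ is always allowed, so the guarantee cannot hold for the last iterate.

## 4 Structured Preconditioners

Diagonal AdaGrad keeps only the diagonal of $g_jg_j^\top$ in (1). AdaGrad-Norm replaces $g_jg_j^\top$ by $|g_j|^2I$. Proofs for this section are in Appendix B.

**Theorem 4.1.** For every $\kappa\ge1$ there is a quadratic on $\mathcal X=B(0,1)\subset\mathbb R^2$, with condition number $\kappa$ and $|x^*|\le1/2$, that has the following property. Started at $x_1=0$, with any $\delta>0$ and any step sizes in $(0,2]$, both diagonal AdaGrad and AdaGrad-Norm satisfy

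$$|x_t-x^*|\ge1/8\qquad\text{for all }t\le\kappa^{2/3}/36 .$$

On this instance, Corollary 3.4 gives distance below $1/8$ in $O(\log^4(2\kappa))$ iterations of the full-matrix method. The Hessian is the rotated one that Das et al. (2024) use to illustrate the limits of diagonal preconditioning.

A structured preconditioner keeps the full benefit when it matches the structure of the Hessian. Let $X\in\mathbb R^{d\times m}$ and $f(X)=\frac12\operatorname{tr}\big[(X-X^*)^\top H(X-X^*)\big]$, as in multi-output least squares. One-sided Shampoo (S. Xie et al., 2025; An et al., 2025) is (1) with $d\times m$ gradients and the Frobenius inner product.

**Theorem 4.2.** Theorems 3.2 and 3.3 and Corollary 3.4 hold for one-sided Shampoo, with balls taken in the Frobenius norm. The bounds do not depend on $m$.

## 5 Conclusion

With mild step-size decay, full-matrix AdaGrad minimizes any convex quadratic in $\tilde O(d^2)$ iterations, and this is tight under our assumptions. The cost comes from moving $d$ modes through a period-doubling bifurcation and depends only logarithmically on the spectrum.

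Our results concern quadratics with exact gradients. Without projection, we do not bound how far the iterates travel. The lower bound uses a damping comparable to $\mu D$ and a start near the minimizer, so a particular tuning or a random start might improve the dependence on $d$. We also leave open whether a constant step size is polylogarithmic in $\kappa$ when the target distance is fixed.

## A Proofs for Full-Matrix AdaGrad

### A.1 Proof of Theorem 3.2

All lemmas in this subsection assume the hypotheses of Theorem 3.2.

**Intuition.** Lemma A.1 shows that no relevant mode contracts more slowly than about $T^{-1/2}$, except near the bifurcation. Lemma A.2 shows that the form $N_P$ changes by a constant factor only $O(d\ell)$ times. Lemma A.3 shows that Lemma 2.3 applies at almost every step. Training therefore splits into $\tilde O(d)$ windows in which the control parameter is nearly frozen. Inside a window, stable modes decay forward in time and unstable modes decay backward in time. Lemma A.4 concludes that the error is small except within $\tilde O(\sqrt T)$ steps of either end.

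Define

$$s=\frac{4D\sqrt T}{\eta},\qquad \alpha=\frac{1}{12(1+D/\eta)\sqrt T},\qquad \theta=\frac{\varepsilon}{18\sqrt T}.$$

**Lemma A.1 (the curvature cancels).** For $t\in\mathcal I$, the canonical coordinates of $(x_t,P_t)$ satisfy

$$\sum_{i:\,k_i<1/(2s)}p_i^2\le\theta/4 .$$

*Proof.* Write $P=P_t$ and $b=\delta/\eta_t$. Since $g_j=Hx_j$ and $|x_j|\le D$, every $z\in\mathbb R^d$ satisfies

$$|A_tz|^2=\delta^2|z|^2+\sum_{j\le t}(x_j^\top Hz)^2\le\delta^2|z|^2+TD^2|Hz|^2 .$$

Hence

$$|Pz|\le b|z|+s|Hz|.\tag{4}$$

Suppose first that $\delta\le\mu D$. Then $b|z|\le s|Hz|$, so $|Pv_i|\le2s|Hv_i|=2sk_i|Pv_i|$. Every $k_i$ is at least $1/(2s)$, and the sum is empty.

Otherwise, let $U$ be the span of the $v_i$ with $k_i<1/(2s)$, and put

$$\Theta=\max\{|Pz|:z\in U,\ \|z\|_P\le1\}.$$

Take $z\in U$ with $\|z\|_P\le1$. Since $P\succeq bI$, we have $b|z|\le\sqrt b$. The vector $P^{-1}Hz$ lies in $U$ and has $P$-norm at most $1/(2s)$, so $|Hz|\le\Theta/(2s)$. Now (4) gives $\Theta\le\sqrt b+\Theta/2$, that is, $\Theta\le2\sqrt b$.

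Let $z=\sum_{k_i<1/(2s)}p_iv_i$. Then $\|z\|_P^2=x_t^\top Pz\le2D\sqrt b\,\|z\|_P$. Therefore

$$\|z\|_P^2\le4bD^2\le\frac{16\delta D^2}{\eta}\le\frac{\varepsilon}{75\sqrt T}\le\frac\theta4 .\qquad∎$$

**Lemma A.2 (the control parameter moves slowly).** There are numbers $\omega_t\ge0$, indexed by the non-edge steps, such that $\sum_t\omega_t=O(d\ell)$ and, for every $x$,

$$\max\big\{|V_{P_{t+1}}(x)-V_{P_t}(x)|,\ |N_{P_{t+1}}(x)-N_{P_t}(x)|\big\}\le(e^{\omega_t}-1)\,N_{P_{t+1}}(x).$$

*Proof.* For a step $t$, let $\Delta=P_{t+1}-P_t\succeq0$ and $P(\tau)=P_t+\tau\Delta$ for $\tau\in[0,1]$. We compute derivatives at a fixed $\tau$ in the canonical basis of $P(\tau)$. In this basis the forms $P(\tau)$ and $H$ have matrices $I$ and $K=\operatorname{diag}(k_i)$, and $\Delta$ has entries $\Delta_{ij}=v_i^\top\Delta v_j$.

*Variation of the forms.* Let $t$ be a non-edge step. Each $k_i$ is monotone in $\tau$, so $|k_i-2|\ge\gamma$ along the whole segment. Hence $\varphi(k)=|2-k|$ extends analytically to a neighborhood of the spectrum.

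We have $N_P(x)=x^\top P\varphi(P^{-1}H)x$, and the derivative of $P^{-1}H$ is $-\Delta K$. The Daleckii–Krein formula states that the derivative of $\varphi$ at the diagonal matrix $K$ in a direction $Y$ has entries $\varphi[k_i,k_j]Y_{ij}$. Here $\varphi[k_i,k_j]$ is the divided difference, equal to $\varphi'(k_i)$ when $k_i=k_j$. Thus

$$\frac{dV}{d\tau}=2\sum_{i,j}\Delta_{ij}p_ip_j,\qquad \frac{dN}{d\tau}=\sum_{i,j}c_{ij}\Delta_{ij}p_ip_j,\qquad c_{ij}=\varphi(k_j)-k_j\varphi[k_i,k_j].$$

The number $c_{ij}$ is the intercept of the chord of $\varphi$ through $k_i$ and $k_j$, so it is symmetric in $i$ and $j$. It equals $2$ if both eigenvalues are below $2$, and $-2$ if both are above $2$. If $k_j<2<k_i$, the chord has slope in $[-1,1]$, so

$$-2=\varphi(k_i)-k_i\le c_{ij}\le\varphi(k_j)+k_j=2 .$$

Since $\Delta\succeq0$, we have $|\Delta_{ij}|\le\sqrt{\Delta_{ii}\Delta_{jj}}$. By Cauchy–Schwarz,

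$$\max\Big\{\Big|\frac{dV}{d\tau}\Big|,\Big|\frac{dN}{d\tau}\Big|\Big\}\le2\Big(\sum_i\sqrt{\Delta_{ii}}\,|p_i|\Big)^2\le w(\tau)N,\qquad w(\tau)=2\sum_i\frac{\Delta_{ii}}{|2-k_i|}.$$

Set $\omega_t=\int_0^1w$. Grönwall's inequality gives $N(\tau)\le N(1)\exp\int_\tau^1w$. Hence $\int_0^1wN\le(e^{\omega_t}-1)N(1)$, which proves the stated inequality.

*Total variation.* Define

$$\chi(k)=\Big(\frac1{\max\{|2-k|,\gamma\}}-1\Big)_+,\qquad \Psi(k)=\int_k^\infty\chi,\qquad \Phi(P)=\log\det P+\sum_i\Psi(k_i).$$

The function $\chi$ is continuous, is supported in $[1,3]$, and has integral $2\log(1/\gamma)=\log T$. So $\Psi$ is $C^1$ with values in $[0,\log T]$.

The eigenvalues at $\tau+h$ are those of

$$(I+h\Delta)^{-1/2}K(I+h\Delta)^{-1/2}=K-\tfrac h2(\Delta K+K\Delta)+o(h).$$

The derivative of $\operatorname{tr}\Psi$ at $K$ in a symmetric direction $Y$ is $\operatorname{tr}(\Psi'(K)Y)$. Therefore, along every step,

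$$\frac{d\Phi}{d\tau}=\sum_i\Delta_{ii}\big(1+k_i\chi(k_i)\big)\ge0 .$$

If $|2-k|\ge\gamma$, then $1/|2-k|\le1+\chi(k)\le1+k\chi(k)$. So $w\le2\,d\Phi/d\tau$ along non-edge steps. Finally, on $\mathcal I$,

$$\frac\delta\eta I\preceq P_t\preceq\frac{4(\delta+\sqrt T\,LD)}{\eta}I .\tag{5}$$

The total increase of $\Phi$ is thus at most $d\log\big(4(1+\sqrt T\,LD/\delta)\big)+d\log T=O(d\ell)$. ∎

Call a step *long* if $|P_t^{-1}g_t|>\rho$.

**Lemma A.3.** There are $O(d\ell\,\eta^2/\rho^2)$ long steps.

*Proof.* Put $A_0=\delta I$. By concavity of $\log\det$,

$$\sum_{t\le T}|A_t^{-1}g_t|^2=\sum_{t\le T}\operatorname{tr}\big(A_t^{-2}(A_t^2-A_{t-1}^2)\big)\le\log\det(A_T^2/\delta^2)=O(d\ell).$$

Each long step contributes at least $\rho^2/\eta^2$ to the left side. ∎

A *window* is an interval $[a,b]\subseteq\mathcal I$ such that none of $a,\dots,b-1$ is an edge step or a long step, and $\sum_{t=a}^{b-1}\omega_t\le1/12$. A single time is always a window.

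**Lemma A.4.** Every window contains $O(\ell/\alpha)$ times with $f(x_t)>\varepsilon$.

*Proof.* We may assume that the window has at least two times. Then $|k_i(t)-2|\ge\gamma$ at each of its times. Write $V_t=V_{P_t}(x_t)$ and $N_t=N_{P_t}(x_t)$, and let $W_t$ be the number given by Lemma 2.3.

*One-step inequalities.* Put $e_t=e^{\omega_t}-1\le2\omega_t$, so the $e_t$ sum to at most $1/6$ over the window. Lemmas 2.3 and A.2 give

$$V_{t+1}\le V_t-W_t+e_tN_{t+1},\qquad N_{t+1}\le N_t+2W_t+e_tN_{t+1}.\tag{6}$$

The factor $2k|2-k|/(2+k)$ is at least $2k/3$ for $k\le1$, and at least $2|2-k|/3$ for $k\ge1$. So it is at least $\alpha$ for every mode, except those with $k_i<\min\{1,1/(2s)\}$. By Lemma A.1, the exceptional modes contribute at most $\theta/2$ to $N_t$. The last claim of Lemma 2.3 now gives

$$W_t\ge\alpha(N_t-\theta/2).\tag{7}$$

*Control by the endpoints.* Take a subinterval $[a',b']$ of the window. Put

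$$S=\sum_{t=a'}^{b'-1}W_t,\qquad M=\max_{a'\le t\le b'}N_t,\qquad B=N_{a'}+N_{b'}.$$

Summing (6) and using $|V_t|\le N_t$ gives $S\le B+M/6$ and $M\le B+2S+M/6$. Hence

$$M\le6B,\qquad S\le2B.\tag{8}$$

*Runs above the threshold are short.* Suppose that $N_t>\theta$ throughout a subinterval $[c-r_0,c+r_0]$ of the window. By (7), $W_t\ge\alpha N_t/2$ at its steps. Let $Y_r=\sum_{|t-c|\le r}N_t$. For $1\le r\le r_0$, (8) gives

$$Y_{r-1}\le\frac2\alpha\sum_{t=c-r}^{c+r-1}W_t\le\frac4\alpha(N_{c-r}+N_{c+r})=\frac4\alpha(Y_r-Y_{r-1}).$$

Therefore $Y_{r_0}\ge(1+\alpha/4)^{r_0}\theta$. On the other hand, (5) and Assumption 3.1 imply

$$N_t\le2\|x_t\|_{P_t}^2+x_t^\top Hx_t\le\varepsilon+\big(1+16\sqrt T\,D/\eta\big)LD^2 .$$

Since $Y_{r_0}$ has at most $T$ terms, $\log(Y_{r_0}/\theta)=O(\ell)$. So $r_0=O(\ell/\alpha)$, and every run of consecutive times with $N_t>\theta$ has length $O(\ell/\alpha)$.

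*Conclusion.* If no time in the window has $N_t\le\theta$, the whole window is such a run. Otherwise, (8) gives $N_t\le12\theta$ between the first and the last time with $N_t\le\theta$, and the remaining times form at most two such runs.

Finally, $|2-k_i|\ge\gamma$ implies $k_i\le(1+2/\gamma)|2-k_i|\le3\sqrt T\,|2-k_i|$. So whenever $N_t\le12\theta$,

$$f(x_t)\le\tfrac32\sqrt T\,N_t\le18\sqrt T\,\theta=\varepsilon .\qquad∎$$

*Proof of Theorem 3.2.* For a fixed $i$, the edge steps caused by $k_i$ are those with $k_i(t)>2-\gamma$ and $k_i(t+1)<2+\gamma$. By (2) they are consecutive. So the edge steps form at most $d$ maximal runs.

Partition $\mathcal I$ from left to right into windows, making each as long as possible. Apart from the last, each window $[a,b]$ ends for one of three reasons.

1. Step $b$ is long. By Lemma A.3, this happens $O(d\ell\,\eta^2/\rho^2)$ times.
2. Step $b$ is not an edge step and $\sum_{t=a}^b\omega_t>1/12$. These sums involve disjoint sets of steps, so by Lemma A.2 this happens $O(d\ell)$ times.
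3. Step $b$ is an edge step. At most $\mathcal E$ such windows are single times. If $a<b$, then $b$ starts a maximal run of edge steps, which happens at most $d$ times.

Thus, after removing at most $\mathcal E$ times, $\mathcal I$ is covered by $O\big(d\ell(1+\eta^2/\rho^2)\big)$ windows. By Lemma A.4, each contains $O\big((1+D/\eta)\sqrt T\,\ell\big)$ times with $f(x_t)>\varepsilon$. ∎

### A.2 Proofs of Theorem 3.3 and Corollary 3.4

Let $t_1,\dots,t_2$ be the edge steps caused by $k_i$. If $t_2>t_1$, then (2) gives

$$e^{\beta(t_2-t_1-1)/T}\le\frac{k_i(t_1+1)}{k_i(t_2)}\le\frac{2+\gamma}{2-\gamma}\le e^{2\gamma}.$$

So each $i$ causes at most $2+2\sqrt T/\beta$ edge steps, and $\mathcal E\le4d\sqrt T/\beta$. Theorem 3.3 now follows from Theorem 3.2.

For the corollary, take $\mathcal I=\{1,\dots,T\}$, $\rho=R/2$, $D=3R/2$, $\eta=R$ and $\beta=1$. Assumption 3.1 holds because $1200D^2/\eta=2700R$. Also $\Gamma=O(1)$ and $\ell=O(\log(T+LR^2/\varepsilon))$. The bound of Theorem 3.3 is therefore at most $T/2$ for the stated $T$. The distance bound follows from $f(x)\ge\frac\mu2|x-x^*|^2$. ∎

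### A.3 Proof of Theorem 3.5

We start each mode at a very small amplitude, chosen so that it peaks when it reaches the bifurcation.

*The linear trajectory.* Let $t_j=\max J_j$ and $H=\operatorname{diag}(2/\eta_{t_j})$. Put

$$a=\frac1{288\,T^{3/2}\sqrt d},\qquad m_{t,j}=1-\frac{2\eta_t}{\eta_{t_j}}.$$

Then $|m_{t,j}|\ge1$ for $t\le t_j$, and $|m_{t,j}|\le1$ for $t\ge t_j$. Define $z_{t,j}$ by $z_{t+1,j}=m_{t,j}z_{t,j}$ and $z_{t_j,j}=a$.

Let $Z_{t,j}=\max_{r\le t}|z_{r,j}|$. Then $Z_{t,j}\le a$ and $Z_{t+1,j}=\max\{1,|m_{t,j}|\}Z_{t,j}$. For $t\le t_j$ we have $|m_{t,j}|\le(\eta_t/\eta_{t_j})^2$. The hypothesis on $J_j$ therefore gives

$$Z_{t,j}=|z_{t,j}|\ge e^{-6}a\qquad(t\in J_j).\tag{9}$$

*AdaGrad follows it.* Start at $x_1=(z_{1,j})_j$. We show by induction that

$$|x_{t,j}-z_{t,j}|\le\frac{t}{2T}Z_{t,j}\qquad(t\le T).\tag{10}$$

Assume (10) up to some time $t<T$. Then $|g_{r,j}|\le8\cdot\frac32Z_{t,j}=12Z_{t,j}$ for all $r\le t$.

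Put $G=\sum_{r\le t}g_rg_r^\top$ and $F=I-(I+G)^{-1/2}$. Since $(1-(1+\lambda)^{-1/2})^2\le\lambda$ for $\lambda\ge0$, we have $F^2\preceq G$. Hence

$$|(Fg_t)_j|\le\sqrt{G_{jj}}\,|g_t|\le12\sqrt T\,Z_{t,j}\cdot12a\sqrt d=\frac{Z_{t,j}}{2T}.$$

The unprojected update has coordinates $m_{t,j}x_{t,j}+\eta_t(Fg_t)_j$, so it satisfies (10) at time $t+1$. Its norm is at most $\frac32a\sqrt d<1$, so the projection leaves it unchanged. This completes the induction.

By (9) and (10), every $t\in J_j$ satisfies

$$f(x_t)\ge x_{t,j}^2\ge\frac{e^{-12}a^2}{4}>\frac{10^{-11}}{dT^3}.$$

*Choice of intervals.* Let $n=\lceil\sqrt T\rceil$, and label each time $t$ by the pair

$$\Big(\Big\lfloor\frac{t-1}{n}\Big\rfloor,\ \Big\lfloor\frac n3\log\frac1{\eta_t}\Big\rfloor\Big).$$

Both entries are nondecreasing in $t$. The first lies in $[0,n-1]$ and the second in $[0,n/2]$. So the labels partition $\{1,\dots,T\}$ into at most $3n/2\le3\sqrt T$ intervals.

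Each interval has length at most $n$, and $\log\eta_t$ varies by at most $3/n$ on it, so it satisfies the hypothesis. Take the $d$ longest intervals, with repetition if there are fewer than $d$. They cover at least $\min\{T,d\sqrt T/3\}$ times. ∎

## B Proofs for Structured Preconditioners

### B.1 Proof of Theorem 4.1

Let $v=(1,1)/\sqrt2$ and $w=(1,-1)/\sqrt2$. Take $H=vv^\top+\kappa^{-1}ww^\top$ and $x^*=(v+w)/4$. Then $g_t=a_tv+\kappa^{-1}b_tw$, where $a_1=-1/4$ and $|b_t|\le5/4$. Fix $T\le\kappa^{2/3}/36$.

For both algorithms and every $t\le T$, there is a scalar $\bar A_t\ge1/6$ with $\|A_t-\bar A_tI\|\le\sqrt T/\kappa$. For AdaGrad-Norm, $A_t$ is itself a scalar multiple of $I$, with scalar at least $1/4$. For diagonal AdaGrad, take $\bar A_t=(\delta^2+\frac12\sum_{r\le t}a_r^2)^{1/2}$. The coordinates of $g_r$ are $(a_r\pm b_r/\kappa)/\sqrt2$, so the bound follows from the triangle inequality.

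The optimality condition on the unit ball is $(A_t+\lambda I)x_{t+1}=A_tx_t-\eta_tg_t$ for some $\lambda\ge0$. Equivalently,

$$(\bar A_t+\lambda)x_{t+1}=\bar A_tx_t-\eta_tg_t+(A_t-\bar A_tI)(x_t-x_{t+1}).$$

Taking the inner product with $w$ gives

$$|w^\top x_{t+1}|\le|w^\top x_t|+6\Big(\frac{5}{2\kappa}+\frac{2\sqrt T}{\kappa}\Big)\le|w^\top x_t|+\frac{27\sqrt T}{\kappa}.$$

So $|w^\top x_t|\le27T^{3/2}/\kappa\le1/8$ for all $t\le T$, whereas $w^\top x^*=1/4$. ∎

### B.2 Proof of Theorem 4.2

The matrices $H$, $A_t$ and $P_t$ are still $d\times d$. So the canonical basis, the edge steps and the numbers $\omega_t$ are defined as before. The forms $V_P$ and $N_P$ are summed over the columns of $X$. We check each lemma.

- In Lemma 2.3, the quantities $p_i$, $n_i$ and $\sigma_i$ become vectors in $\mathbb R^m$, and products become inner products. The proof is otherwise unchanged.
- In Lemma A.1, inequality (4) holds because $|X_j^\top Hz|\le D|Hz|$. The bound $|Pz|\le2\sqrt b\,\|z\|_P$ on $U$ is applied to each column, and the squares are summed.
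- Inequality (5) holds because $\|g_t\|_F\le LD$. Lemma A.2 is then applied to each column and summed.
- Lemma A.3 holds because $\|A_t^{-1}g_t\|_F^2=\operatorname{tr}\big(A_t^{-2}(A_t^2-A_{t-1}^2)\big)$.

The rest of Appendices A.1 and A.2 uses only these statements. ∎
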